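# On the Worst-case Equivalence of Temporal-difference Learning and On-line Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the prediction of discounted sums of future reinforcements in the worst-case model of Schapire and Warmuth. We give a reduction that turns any on-line regression algorithm, for any class of predictors, into a temporal-difference algorithm, with no bound assumed on the reinforcements. A converse shows that the reduction is exact. A concave regret bound that can be rescaled like a learning rate is achievable without discounting if and only if it is achievable at discount γ with the loss multiplied by (1+γ)/(1−γ). The bound of Schapire and Warmuth pays the square of this factor, covers only Euclidean linear predictors, and requires the loss of the best predictor to be known in advance. We remove all three restrictions. In particular, we obtain the optimal constant when that loss is unknown, and an exponentiated-gradient algorithm whose leading constant is optimal in high dimension.

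## 1 Introduction

A learner watches a sequence of instances $x_1,x_2,\ldots$, each followed by a real reinforcement $r_t$. On seeing $x_t$, it must give an estimate $\hat y_t$ of

$$y_t:=\sum_{k=0}^\infty \gamma^k r_{t+k}, \tag{1}$$

where $\gamma\in[0,1)$ is known, and it is charged $(y_t-\hat y_t)^2$. For example, $x_t$ might describe the weather over a reservoir and $r_t$ the day's inflow. When $\gamma=0$ this is on-line regression. When $\gamma>0$, none of the targets $y_t$ is ever revealed.

Schapire and Warmuth [15] analyzed this problem for arbitrary sequences, using a variant TD$^*(\lambda)$ of Sutton's algorithm [18]. Write $L(A)$ for the total loss of algorithm $A$, write $L(\mathbf u)$ for that of the linear predictor $\mathbf u$, and let

$$c_\gamma:=\frac{1+\gamma}{1-\gamma}.$$

Suppose $\|\mathbf x_t\|_2\le X$, $\|\mathbf u\|_2\le U$ and $L(\mathbf u)\le K$. Their main result is that TD$^*(1)$, tuned using $U$, $X$ and $K$, has loss at most

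$$L(\mathbf u)+2\sqrt K\,UXc_\gamma+\|\mathbf u\|_2^2X^2c_\gamma^2. \tag{2}$$

This extends one regression bound, that of Cesa-Bianchi, Long and Warmuth [1] for the Widrow-Hoff rule. Many other regression bounds are known, and it is natural to ask which of them survive discounting, and at what cost.

Our main contribution is an exact answer. Suppose the *regret* $L(A)-L(f)$ against a predictor $f$ is bounded by $R(f,L(A))$, with $R$ concave in the loss. Varying a learning rate typically produces a whole family of bounds $sR(f,L/s^2)$. Call $R$ *scalable* if these can be achieved for all large $s$. We prove that, for every class of predictors, linear or not,

$$R(f,L)\text{ is scalable at discount }0\iff R(f,c_\gamma L)\text{ is scalable at discount }\gamma. \tag{3}$$

The forward direction uses the regression algorithm as a black box, and it also transfers individual bounds that are not scalable. In these terms, (2) pays $c_\gamma^2$ where $c_\gamma$ is necessary and sufficient. Besides replacing $c_\gamma$ by $\sqrt{c_\gamma}$ throughout (2), the reduction gives the following results.

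* *No knowledge of $K$ or $X$.* An algorithm that knows only $U$ and $\gamma$ satisfies, at all times and for all $\|\mathbf u\|_2\le U$,
$$L(A)\le L(\mathbf u)+4UX\sqrt{c_\gamma L(\mathbf u)}+4U^2X^2c_\gamma. \tag{4}$$
The constant 4 in the middle term is optimal for every $\gamma$ and every dimension. For $\gamma>3/5$, this untuned bound is smaller than the tuned bound (2) evaluated at $K=L(\mathbf u)$ and $\|\mathbf u\|_2=U$.

* *Other norms.* If $\|\mathbf u\|_1\le U$, $\|\mathbf x_t\|_\infty\le X$ and $L(\mathbf u)\le K$ in dimension $N$, an exponentiated-gradient algorithm satisfies
$$L(A)\le L(\mathbf u)+2UX\sqrt{2c_\gamma K\ln 2N}+2c_\gamma U^2X^2\ln 2N. \tag{5}$$
The middle term is asymptotically optimal. Schapire and Warmuth left open the extension to $\gamma>0$ of Kivinen and Warmuth's analysis of exponentiated gradient [9]. Bound (5) is such an extension, for a new update rule.

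* *Drifting predictors.* A similar bound holds against a sequence of weight vectors of bounded path length.

Several papers have continued the worst-case study begun in [15]. Forster and Warmuth [3] proved regret bounds that are logarithmic in the number of trials. These depend on the dimension and on a bound on the outcomes, and are incomparable with ours. Li [10] compared TD(0) with the residual-gradient method. The closest earlier work is that of Sun and Bagnell [16, 17], who obtained prediction guarantees from stable no-regret algorithms and from mirror descent. Their bounds multiply the comparator's loss by a factor greater than one, so they do not show that the average regret vanishes. Exponentiated-gradient temporal-difference rules were studied experimentally by Precup and Sutton [14].

Our reduction draws on three older ideas: replacing discounting by a geometric horizon (see Fox and Glynn [6]), reducing variance with a martingale built from approximate values (Henderson and Glynn [7]), and treating delayed feedback by subsampling (Weinberger and Ordentlich [19]). The new step is to use the regression algorithm's own next prediction as the approximate value. The variance of the simulated labels is then bounded by the very loss we want to control, with the best possible constant.

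Section 2 defines the model and Section 3 the reduction. Section 4 proves the upper bounds. Section 5 proves the converse, which completes (3), and the optimality claims. Section 6 treats drifting predictors, and Section 7 discusses what remains open.

## 2 The prediction model

Instances belong to an arbitrary set $\mathcal X$, and $\mathcal F$ is a nonempty class of real functions on $\mathcal X$. In trial $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $r_t$. A *training sequence* $S$ is any sequence of pairs $(x_t,r_t)$ for which (1) converges absolutely. Thus $y_t=r_t+\gamma y_{t+1}$. Suppressing $S$ and the number of trials $\ell$, we write

$$L(A):=\sum_{t=1}^\ell (y_t-\hat y_t)^2,\qquad L(f):=\sum_{t=1}^\ell (y_t-f(x_t))^2 .$$

Algorithms are deterministic unless we say otherwise. For a randomized algorithm, $S$ is fixed before the random choices are made. Its *mean version* predicts $\mathbb E\hat y_t$, which is a function of $x_1,r_1,\ldots,x_t$. The mean version is deterministic, and by Jensen's inequality its loss on every $S$ is at most the expected loss of the original.

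A *regret function* is a map $R:\mathcal F\times[0,\infty)\to[0,\infty)$ that is continuous, nondecreasing and concave in its second argument. Algorithm $A$ *meets $R$ at discount $\gamma$* if

$$L(A)-L(f)\le R(f,L(A))\qquad\text{for all }S,\ \ell\text{ and }f\in\mathcal F .$$

We call $R$ *scalable at discount $\gamma$* if, for every sufficiently large $s$, some algorithm meets $(f,L)\mapsto sR(f,L/s^2)$ at discount $\gamma$.

For example, $R(\mathbf u,L)=\|\mathbf u\|_2^2+X^2L$ rescales to $\|\mathbf u\|_2^2/\eta+\eta X^2L$ with $\eta=1/s$, which the Widrow-Hoff rule meets at discount 0. Lemma 1 of [15], with $\lambda=1$ and $b=\eta$, shows that $\|\mathbf u\|_2^2+c_\gamma^2X^2L$ is scalable at discount $\gamma$. An untuned bound $a\sqrt L$ is unchanged by rescaling.

## 3 Temporal-difference algorithms from regression algorithms

Let $B$ be an algorithm for discount 0. Write $B(\Lambda;x)$ for its prediction on $x$ after it has seen the list $\Lambda$ of labeled examples.

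The algorithm TD$[B]$ of Figure 1 passes a random fraction $1-\gamma$ of the instances to $B$. The most recently selected instance stays *open* while a label for it accumulates, and it is closed when the next one is selected. The label uses a provisional estimate $p_t$ of $y_t$.

---

**Algorithm TD$[B]$**

**Parameters:** discount rate $\gamma$; regression algorithm $B$.

**Start:** $\Lambda$ is empty, $q=0$, and no instance is open.

**For** $t=1,2,\ldots$

1. Get $x_t$. If an instance $\bar x$ is open, let $h_t(p):=B\big(\Lambda,(\bar x,q+\gamma p);\,x_t\big)$. Otherwise let $h_t(p):=B(\Lambda;x_t)$.
2. Draw $p_t$ from a distribution that is balanced for $h_t$. Predict $\hat y_t:=h_t(p_t)$.
3. Independently draw $\xi_t\in\{0,1\}$, equal to 1 with probability $1-\gamma$.
4. If $\xi_t=0$, set $q\leftarrow q-(1-\gamma)p_t$.
5. If $\xi_t=1$, append $(\bar x,q+\gamma p_t)$ to $\Lambda$ provided an instance is open. Then open $\bar x\leftarrow x_t$ and set $q\leftarrow0$.
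6. Get $r_t$ and set $q\leftarrow q+r_t$.

Figure 1: Pseudocode for TD$[B]$.

---

Ideally $p_t$ is a fixed point of $h_t$, so that $p_t=\hat y_t$. In that case, an example opened at trial $k$ and closed at trial $k'$ receives the label

$$\hat y_k+\sum_{t=k}^{k'-1}(r_t+\gamma\hat y_{t+1}-\hat y_t),$$

which is the old prediction plus a sum of temporal differences. Since $B$ may be discontinuous, we ask for less. A distribution on at most two points is *balanced for $h$* if $\mathbb Ep=\mathbb Eh(p)$ and $\operatorname{Var}p\le\operatorname{Var}h(p)$. This implies

$$\mathbb E(y-p)^2\le \mathbb E(y-h(p))^2\qquad\text{for every }y\in\mathbb R. \tag{6}$$

Mixing two neighboring forecasts in place of a fixed point is a device from calibration; see Foster [4].

**Lemma 1:** *If $h:\mathbb R\to\mathbb R$ satisfies $|h(p)|<|p|$ for all sufficiently large $|p|$, then some distribution is balanced for $h$.*

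**Proof** The set $\{p:h(p)\ge p\}$ is nonempty and bounded above. Let $p^*$ be its supremum and $\delta=|h(p^*)-p^*|$. If $\delta=0$, use the point $p^*$.

If $h(p^*)>p^*$, take $p^-=p^*$ and $p^+=p^*+\delta/2$. If $h(p^*)<p^*$, take $p^+=p^*$ and any $p^-$ in the set within $\delta/2$ of $p^*$. In both cases $h(p^-)-p^-$ and $p^+-h(p^+)$ are nonnegative, and one of them equals $\delta$. So some mixture of $p^-$ and $p^+$ has $\mathbb E[h(p)-p]=0$. Moreover,

$$h(p^-)-h(p^+)\ge\delta-(p^+-p^-)\ge p^+-p^-,$$

which gives the inequality between the variances. ■

In particular, TD$[B]$ is well defined whenever each $h_t$ is bounded. We fix one balanced distribution for each function $h$ that has one.

## 4 Upper bounds for TD$[B]$

We first relate the errors of $B$ to those of TD$[B]$ in general. We then derive the transfer theorem and its special cases.

Fix $S$ and $\ell$. Let $t_1<\cdots<t_m$ be the trials up to $\ell$ with $\xi_t=1$. For $j<m$, let $z_j$ be the label given to $x_{t_j}$. For the analysis only, give the last open instance the label $z_m:=q+\gamma y_{\ell+1}$, using the value of $q$ at the end of trial $\ell$. By construction, when $B$ is run on the examples $(x_{t_j},z_j)$, its predictions are $\hat y_{t_1},\ldots,\hat y_{t_m}$. Put

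$$\rho_j:=z_j-\hat y_{t_j},\qquad e_t:=y_t-\hat y_t,\qquad \bar L:=\mathbb E\sum_{t=1}^\ell e_t^2 .$$

Let $\mathcal G_t$ be generated by all random choices that precede $\xi_t$, including $p_t$. Every random variable here takes finitely many values.

**Lemma 2:** *If $b_t$ is $\mathcal G_t$-measurable for each $t$, then*

$$\mathbb E\sum_{j=1}^m\rho_jb_{t_j}=(1-\gamma)\,\mathbb E\sum_{t=1}^\ell e_tb_t. \tag{7}$$

*Furthermore,*

$$\mathbb E\sum_{j=1}^m\rho_j^2\le(1-\gamma)\,\mathbb E\sum_{t=1}^\ell\big(e_t^2+\gamma(y_t-p_t)^2\big)\le(1-\gamma^2)\bar L. \tag{8}$$

**Proof** Let $q_t$ be the value of $q$ at the end of trial $t$, and define

$$M_t:=q_t+\gamma y_{t+1},\qquad \Delta_t:=(1-\gamma-\xi_t)(y_t-p_t).$$

If an example is opened at trial $k$, then $M_k=r_k+\gamma y_{k+1}=y_k$. Suppose it is still open at the start of trial $t>k$. If $\xi_t=0$, then

$$M_t=q_{t-1}-(1-\gamma)p_t+y_t=M_{t-1}+\Delta_t .$$

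If $\xi_t=1$, its label is $q_{t-1}+\gamma p_t$, which again equals $M_{t-1}+\Delta_t$. An example still open after trial $\ell$ has label $M_\ell$. Hence the error of $B$ on an example opened at trial $k$ is

$$\rho(k):=e_k+\sum_{t=k+1}^\ell J_{k,t}\Delta_t,\qquad\text{where } J_{k,t}:=\prod_{k<i<t}(1-\xi_i).$$

For $k<t$, the variables $e_k$, $b_k$, $\xi_k$, $\Delta_k$ and $J_{k,t}$ are $\mathcal G_t$-measurable. Also

$$\mathbb E[\Delta_t\mid\mathcal G_t]=0,\qquad \mathbb E[\Delta_t^2\mid\mathcal G_t]=\gamma(1-\gamma)(y_t-p_t)^2 .$$

Therefore $\mathbb E[\xi_k\rho(k)b_k]=\mathbb E[\xi_ke_kb_k]=(1-\gamma)\mathbb E[e_kb_k]$, and summing over $k$ gives (7).

For the same reason, all cross terms in $\xi_k\rho(k)^2$ have mean zero, so

$$\mathbb E\sum_k\xi_k\rho(k)^2=(1-\gamma)\bar L+\mathbb E\sum_t\Delta_t^2\sum_{k<t}\xi_kJ_{k,t}.$$

The inner sum is at most 1, since at most one example is open at a time. This proves the first inequality of (8). The second follows from (6), applied conditionally on the first $t-1$ trials to the fixed number $y_t$. ■

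For a regret function $R$, define

$$R^\gamma(f,L):=\frac{R\big(f,(1-\gamma^2)L\big)}{1-\gamma}.$$

**Theorem 3:** *Suppose $B$ meets $R$ at discount 0. Then some algorithm meets $R^\gamma$ at discount $\gamma$. More precisely, either every algorithm does so, or TD$[B]$ is well defined, satisfies*

$$\bar L-L(f)\le R^\gamma(f,\bar L)\qquad\text{for all }S,\ \ell,\ f, \tag{9}$$

*and has a mean version that meets $R^\gamma$.*

**Proof** If $R(f,L)\ge L/(1+\gamma)$ for all $f$ and $L$, then $R^\gamma(f,L)\ge L$, and every algorithm meets $R^\gamma$. Otherwise there are $f_0$ and $L_0>0$ with $\nu:=R(f_0,L_0)/L_0<1/(1+\gamma)$. Since $R$ is nonnegative, nondecreasing and concave, $R(f_0,L)\le\nu(L+L_0)$ for all $L$.

We first check the hypothesis of Lemma 1. It is immediate when no instance is open. Otherwise fix $\Lambda,\bar x,q,x_t$, and suppose $h=h_t(p)$ satisfies $|h|\ge|p|$. Run $B$ on $\Lambda$, then on $(\bar x,q+\gamma p)$, and then on $(x_t,-\gamma h)$. Up to terms of order $|h|+1$, its regret against $f_0$ is $(1+2\gamma)h^2$, and its loss is at most $(\gamma^2+(1+\gamma)^2)h^2$. Thus

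$$(1+2\gamma)h^2\le\nu(1+2\gamma+2\gamma^2)h^2+O(|h|+1),$$

with an implied constant independent of $p$. Because $1+2\gamma+2\gamma^2\le(1+\gamma)(1+2\gamma)$ and $\nu(1+\gamma)<1$, this bounds $|h|$, and hence $|p|$. So Lemma 1 applies.

Now let $b_t=f(x_t)-\hat y_t$. The regret of TD$[B]$ against $f$ is $\sum_t(2e_tb_t-b_t^2)$. The regret of $B$ on its own examples is $\sum_j(2\rho_jb_{t_j}-b_{t_j}^2)$. By (7) and the identity $\mathbb E[\xi_tb_t^2]=(1-\gamma)\mathbb Eb_t^2$, the latter has expectation $(1-\gamma)(\bar L-L(f))$. Jensen's inequality and (8) give

$$(1-\gamma)(\bar L-L(f))\le\mathbb E\,R\Big(f,\sum_j\rho_j^2\Big)\le R\big(f,(1-\gamma^2)\bar L\big),$$

which is (9).

Finally, the convex function $L\mapsto L-R^\gamma(f,L)$ is at most $L(f)$ at both $0$ and $\bar L$. It is therefore at most $L(f)$ at the loss of the mean version, which lies between them. ■

Many regression algorithms satisfy a stronger, linearized inequality. On every sequence of examples, their predictions $v_j$ and errors $\rho_j$ obey

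$$2\sum_j\rho_j\big(f(x_j)-v_j\big)\le R\Big(f,\sum_j\rho_j^2\Big). \tag{10}$$

For such a $B$, Lemma 2 and Jensen's inequality give $2\,\mathbb E\sum_te_t(f(x_t)-\hat y_t)\le R^\gamma(f,\bar L)$. Writing $f(x_t)-\hat y_t=e_t-(y_t-f(x_t))$ and applying Cauchy-Schwarz, we get

$$2\Big(\bar L-\sqrt{\bar L\,L(f)}\Big)\le R^\gamma(f,\bar L). \tag{11}$$

We apply this to linear predictors. Let $\|\cdot\|$ be any norm on $\mathbb R^N$, with dual norm $\|\cdot\|_*$. Let $W\subset\mathbb R^N$ be compact and convex. Let $\psi:W\to\mathbb R$ be continuous and 1-strongly convex for $\|\cdot\|$, with minimum $0$ and maximum $\Psi>0$. For $\tau\ge0$, put

$$\Phi_\tau(\boldsymbol\theta):=\max_{\mathbf w\in W}\big(\mathbf w\cdot\boldsymbol\theta-\tau\psi(\mathbf w)\big).$$

If $\mathbf w$ attains this maximum, strong convexity gives, for all $\mathbf g$ and all $\mathbf w'\in W$,

$$\mathbf w'\cdot(\boldsymbol\theta+\mathbf g)-\tau\psi(\mathbf w')\le\Phi_\tau(\boldsymbol\theta)+\mathbf w\cdot\mathbf g+d\|\mathbf g\|_*-\frac{\tau d^2}2,\qquad d:=\|\mathbf w'-\mathbf w\|. \tag{12}$$

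We take $B$ to be the standard follow-the-regularized-leader algorithm. Number its examples by $j$, and let $\mathbf g_j=\rho_j\mathbf x_j$ and $\boldsymbol\theta_j=\mathbf g_1+\cdots+\mathbf g_j$. It predicts $\mathbf w_j\cdot\mathbf x_j$, where $\mathbf w_j$ attains $\Phi_{\tau_j}(\boldsymbol\theta_{j-1})$. Since $W$ is compact, each $h_t$ is bounded. The next two theorems bound $\bar L$, so they also bound the loss of the deterministic mean version.

**Theorem 4:** *Suppose $\|\mathbf x_t\|_*\le X$ for a known $X>0$, and let $K\ge0$. Put $D:=X\sqrt{2c_\gamma\Psi}$, $\kappa:=D/(\sqrt K+D)$ and $\tau_j=\tau:=(1+\gamma)X^2/\kappa$. Then for every $\mathbf u\in W$ with $L(\mathbf u)\le K$,*

$$\bar L\le L(\mathbf u)+2D\sqrt K+2c_\gamma X^2\psi(\mathbf u).$$

**Proof** The last two terms of (12) sum to at most $\|\mathbf g\|_*^2/(2\tau)$. Maximizing over $\mathbf w'$ and summing over $j$ gives

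$$\mathbf u\cdot\boldsymbol\theta_m-\tau\psi(\mathbf u)\le\Phi_\tau(\boldsymbol\theta_m)\le\sum_j\mathbf w_j\cdot\mathbf g_j+\frac{X^2}{2\tau}\sum_j\rho_j^2 .$$

So (10) holds with $R(\mathbf u,L)=2\tau\psi(\mathbf u)+X^2L/\tau$. Let $D_{\mathbf u}^2:=2c_\gamma X^2\psi(\mathbf u)\le D^2$. Then (11) reads

$$2\Big(\bar L-\sqrt{\bar L\,L(\mathbf u)}\Big)\le\kappa\bar L+D_{\mathbf u}^2/\kappa. \tag{13}$$

If $K=0$, this is the claim. Otherwise, the inequality $2\sqrt{\bar LL(\mathbf u)}\le(1-\kappa)\bar L+L(\mathbf u)/(1-\kappa)$ yields

$$\bar L\le\frac{L(\mathbf u)}{1-\kappa}+\frac{D_{\mathbf u}^2}\kappa=L(\mathbf u)+\frac{D\,L(\mathbf u)}{\sqrt K}+\frac{D_{\mathbf u}^2\sqrt K}D+D_{\mathbf u}^2 .$$

Each of the two middle terms is at most $D\sqrt K$. ■

On the Euclidean ball of radius $U$, with $\psi=\frac12\|\cdot\|_2^2$, this is (2) with $\sqrt{c_\gamma}$ in place of $c_\gamma$. To obtain (5), follow [9] and replace $\mathbf x_t$ by $U(\mathbf x_t,-\mathbf x_t)$. Let $W$ be the probability simplex in $\mathbb R^{2N}$, and let $\psi(\mathbf w)=\ln2N+\sum_iw_i\ln w_i$. This function is 1-strongly convex for $\|\cdot\|_1$ by Pinsker's inequality, and $\Psi=\ln 2N$. The appendix achieves the bound of Theorem 4 with a simple deterministic rule.

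We next dispense with $K$ and $X$, using the scale-free choice of $\tau_j$ due to Orabona and Pál [11].

**Theorem 5:** *Let*

$$\Gamma\ge\Psi+\max_{\mathbf w,\mathbf w'\in W}\Big(\tfrac14\|\mathbf w-\mathbf w'\|^2-\psi(\mathbf w')\Big).$$

*Put $\sigma_j:=(\sum_{i\le j}\|\mathbf g_i\|_*^2)^{1/2}$ and $\tau_j:=\sigma_{j-1}/\sqrt\Gamma$. Then for all $S$, $\ell$ and $\mathbf u\in W$, with $X=\max_{t\le\ell}\|\mathbf x_t\|_*$,*

$$\sqrt{\bar L}\le\sqrt{L(\mathbf u)}+2X\sqrt{c_\gamma\Gamma}.$$

**Proof** Let $\beta=\Gamma^{-1/2}$. Since $\|\mathbf g_j\|_*^2=(\sigma_j-\sigma_{j-1})(\sigma_j+\sigma_{j-1})$, the arithmetic-geometric mean inequality gives

$$d\|\mathbf g_j\|_*\le\frac{\sigma_j-\sigma_{j-1}}\beta+\frac{\beta d^2(\sigma_j+\sigma_{j-1})}4 .$$

So, with $\tau=\beta\sigma_{j-1}$, the last two terms of (12) sum to at most $(\sigma_j-\sigma_{j-1})(1/\beta+\beta d^2/4)$. Subtract $\beta(\sigma_j-\sigma_{j-1})\psi(\mathbf w')$ from both sides of (12) and maximize over $\mathbf w'$. This gives

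$$\Phi_{\tau_{j+1}}(\boldsymbol\theta_j)\le\Phi_{\tau_j}(\boldsymbol\theta_{j-1})+\mathbf w_j\cdot\mathbf g_j+(\sigma_j-\sigma_{j-1})\big(1/\beta+\beta(\Gamma-\Psi)\big).$$

Sum over $j$, and use $\Phi_0(\mathbf 0)=0$ and $\Phi_{\tau_{m+1}}(\boldsymbol\theta_m)\ge\mathbf u\cdot\boldsymbol\theta_m-\beta\sigma_m\Psi$. We obtain

$$\sum_j(\mathbf u-\mathbf w_j)\cdot\mathbf g_j\le\sigma_m(1/\beta+\beta\Gamma)=2\sigma_m\sqrt\Gamma .$$

Hence (10) holds with $R(\mathbf u,L)=4X\sqrt{\Gamma L}$, for which $R^\gamma(\mathbf u,L)=4X\sqrt{c_\gamma\Gamma L}$. The claim is trivial if $\bar L=0$, and otherwise follows on dividing (11) by $2\sqrt{\bar L}$. ■

On the Euclidean ball, $\frac14\|\mathbf w-\mathbf w'\|_2^2\le\frac12U^2+\psi(\mathbf w')$. So $\Gamma=U^2$ is allowed, and we obtain (4). On the simplex in $\mathbb R^{2N}$, we may take $\Gamma=1+\ln2N$. The undiscounted Euclidean constant is not new. It is the constant in Osękowski's sharp martingale inequality [12], which Foster, Rakhlin and Sridharan [5] brought into on-line learning; see also [13].

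These algorithms are cheap to run if $p_t$ is computed approximately. Suppose $|h_t|\le H_t$. Bisection starting from $[-H_t,H_t]$ finds $p^-\le p^+$ with $h_t(p^-)\ge p^-$, $h_t(p^+)\le p^+$ and $p^+-p^-\le\varepsilon/t$. No continuity is needed for this. Mixing the two points so that $\mathbb Ep=\mathbb Eh_t(p)$ gives (6) up to an error $\operatorname{Var}p\le\varepsilon^2/(4t^2)$.

The right sides of (8) and (11) then have $\bar L+\varepsilon^2$ in place of $\bar L$. This adds at most $\varepsilon^2$ to the bound of Theorem 4, and at most $\varepsilon$ to that of Theorem 5. On the ball or the simplex, TD$[B]$ then stores $O(N)$ numbers and uses $O(N\log(2+tH_t/\varepsilon))$ operations in trial $t$.

## 5 Lower bounds

We now show that any temporal-difference algorithm can be made to solve an undiscounted problem. We stretch each round of that problem into a long block of trials with a single reinforcement at its end. A single delayed reinforcement also underlies the lower bound of [15], and repetition in blocks is standard for delayed feedback [19].

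Fix instances $x_1,\ldots,x_m$ and real numbers $\rho_1,\ldots,\rho_m$, and let $V=\sum_j\rho_j^2$. For an integer $n\ge1$ and a real $s>0$, the *stretched sequence* has instance $x_j$ throughout block $j$, which consists of trials $(j-1)n+1,\ldots,jn$. Its reinforcements are $r_{jn}=(1-\gamma)s\rho_j$ for $j\le m$, and zero at all other trials. We take $\ell=mn$, and later instances are arbitrary.

Given the predictions of an algorithm $A$ on this sequence, define

$$v_j:=(1-\gamma)\sum_{t\le jn}\gamma^{jn-t}\hat y_t .$$

For given $A$, $n$ and $s$, the number $v_j$ depends only on $x_1,\ldots,x_j$ and $\rho_1,\ldots,\rho_{j-1}$.

**Lemma 6:** *Fix real numbers $\phi_1,\ldots,\phi_m$, and let $L(\phi)$ be the loss of predicting $\phi_j$ throughout block $j$. As $n\to\infty$ and $s/n\to\infty$,*

$$L(\phi)=s^2\big(V/c_\gamma+o(1)\big),\qquad L(A)-L(\phi)\ge s\Big(2\sum_j\rho_j(\phi_j-v_j)-o(1)\Big),$$

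*where the $o(1)$ terms do not depend on $A$.*

**Proof** We have $y_t=(1-\gamma)s\sum_{j:\,jn\ge t}\gamma^{jn-t}\rho_j$. Exchanging the order of summation gives $\sum_ty_t\hat y_t=s\sum_j\rho_jv_j$ exactly.

In block $j$ we have $y_t=(1-\gamma)s\gamma^{jn-t}\rho_j'$, where $\rho_j'=\sum_{i\ge j}\gamma^{(i-j)n}\rho_i\to\rho_j$. So the sum of $y_t$ over that block is $s(1-\gamma^n)\rho_j'$, and the sum of $y_t^2$ is $s^2(1-\gamma^{2n})(\rho_j')^2/c_\gamma$. Since $L(\phi)=\sum_ty_t^2+O(s+n)$, the first claim follows. For the second, expand the squares:

$$L(A)-L(\phi)=\sum_t\hat y_t^2-2s\sum_j\rho_jv_j+2s(1-\gamma^n)\sum_j\rho_j'\phi_j-n\sum_j\phi_j^2 .$$

The first term is nonnegative and the last is $o(s)$. ■

We can now prove the equivalence (3).

**Theorem 7:** *For every $\mathcal X$, $\mathcal F$, regret function $R$ and $\gamma\in[0,1)$, the following are equivalent.*

1. *$R$ is scalable at discount 0.*
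2. *$(f,L)\mapsto R(f,c_\gamma L)$ is scalable at discount $\gamma$.*
3. *Some rule chooses $v_j$ from $x_1,\rho_1,\ldots,x_{j-1},\rho_{j-1},x_j$ so that (10) holds for all $f\in\mathcal F$ and all finite sequences of pairs $(x_j,\rho_j)$.*

**Proof** $(3\Rightarrow1)$. Given $s>0$, predict $v_j$, and on receiving the label $z_j$ pass $\rho_j=(z_j-v_j)/s$ to the rule. The regret is at most $2\sum_j(z_j-v_j)(f(x_j)-v_j)$. By (10), this is at most $sR(f,L/s^2)$, where $L=\sum_j(z_j-v_j)^2$.

$(1\Rightarrow2)$. For large $s$, apply Theorem 3 to the regret function $s'R(f,L/s'^2)$ with $s'=(1-\gamma)s$. The resulting algorithm meets

$$\frac{s'}{1-\gamma}\,R\Big(f,\frac{(1-\gamma^2)L}{s'^2}\Big)=sR\Big(f,\frac{c_\gamma L}{s^2}\Big).$$

$(2\Rightarrow3)$. For each large $n$, put $s=n^2$ and choose an algorithm $A_n$ that meets $sR(f,c_\gamma L/s^2)$ at discount $\gamma$. Fix $f$ and a finite sequence of pairs $(x_j,\rho_j)$. Run $A_n$ on the stretched sequence, and write $v_j^n$ for the resulting $v_j$.

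Let $V_n=c_\gamma L(A_n)/s^2$. Every regret function satisfies $R(f,L)\le R(f,1)(1+L)$. So the first part of Lemma 6, with $\phi_j=f(x_j)$, gives

$$V_n\le V+o(1)+\frac{c_\gamma}{s}R(f,1)(1+V_n).$$

Hence $\limsup_n V_n\le V$. Since $R$ is continuous and nondecreasing, the second part of Lemma 6 now gives

$$\limsup_{n\to\infty}\ 2\sum_{j=1}^m\rho_j\big(f(x_j)-v_j^n\big)\le R(f,V). \tag{14}$$

We claim that, for each fixed input, $v_m^n$ is bounded in $n$. Suppose inductively that this holds for $v_1^n,\ldots,v_{m-1}^n$. The number $v_m^n$ does not depend on $\rho_m$. So (14) with $\rho_m=1$ bounds it from below, and (14) with $\rho_m=-1$ bounds it from above.

Fix a Banach limit $\operatorname{LIM}$. This is a linear functional on bounded real sequences whose value lies between the lower and upper limits. Define $v_j:=\operatorname{LIM}_nv_j^n$. This depends only on $x_1,\ldots,x_j$ and $\rho_1,\ldots,\rho_{j-1}$, and it satisfies (10) by (14) and linearity. ■

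The following theorem shows that the leading constants of (4) and (5) cannot be improved, and that some knowledge of $U$ is necessary. By passing to mean versions, it also applies to the expected loss of randomized algorithms. Part 2 is related to a lower bound of Cutkosky and Boahen [2] for on-line optimization with unbounded losses.

**Theorem 8:** *Let $\gamma\in[0,1)$ and $U,X>0$.*

1. *Let $N\ge1$ and $a,b\ge0$. Suppose an algorithm satisfies $L(A)\le L(\mathbf u)+aUX\sqrt{c_\gamma L(\mathbf u)}+b$ for all $\ell$, all $\|\mathbf u\|_2\le U$ and all $S$ with $\|\mathbf x_t\|_2\le X$. Then $a\ge4$.*
2. *Let $N\ge1$ and $C:\mathbb R^N\to[0,\infty)$. No algorithm satisfies $L(A)\le L(\mathbf u)+C(\mathbf u)(1+\sqrt{L(\mathbf u)})$ for all $\ell$, all $\mathbf u\in\mathbb R^N$ and all such $S$.*
3. *Let $0<\varepsilon<1$. For all sufficiently large $N$, and then all sufficiently large $K$, the following holds. For every algorithm $A$ there are $S$, $\ell$ and $\mathbf u$ with $\|\mathbf x_t\|_\infty\le X$, $\|\mathbf u\|_1\le U$, $L(\mathbf u)\le K$ and*
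$$L(A)\ge L(\mathbf u)+(1-\varepsilon)\,2UX\sqrt{2c_\gamma K\ln2N}.$$

**Proof** In parts 1 and 2, we may replace $L(\mathbf u)$ by $L(A)$ under the square root, since the regret is negative when $L(A)<L(\mathbf u)$. In both parts we let every instance equal a fixed $\mathbf x$ with $\|\mathbf x\|_2=X$.

For part 1, the function $R(\mathbf u,L)=aUX\sqrt L+1$ satisfies condition 2 of Theorem 7, and hence condition 3. In (10), take $\mathbf u\cdot\mathbf x=-UX$ and let the last $\rho_j$ tend to $-\infty$. This shows that $v_j\le(a/2-1)UX$ after every history. Now take $\mathbf u\cdot\mathbf x=UX$ and $\rho_1=\cdots=\rho_m=1$. Then (10) gives

$$(4-a)UXm\le aUX\sqrt m+1$$

for all $m$, so $a\ge4$.

For part 2, such an algorithm would give condition 3 for $R(\mathbf u,L)=C(\mathbf u)(1+\sqrt L)$. The same argument with $\mathbf u=\mathbf 0$ shows that $v_j\le C(\mathbf 0)/2$ after every history. Taking $\mathbf u\cdot\mathbf x=C(\mathbf 0)/2+1$ and all $\rho_j=1$ gives $2m\le C(\mathbf u)(1+\sqrt m)$, which fails for large $m$.

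For part 3, draw $\rho_j\in\{-1,1\}$ and $\mathbf x_j\in\{-X,X\}^N$ independently and uniformly, for $j\le m$. Let $\boldsymbol\theta=\sum_j\rho_j\mathbf x_j$, and choose $\mathbf u$ with $\|\mathbf u\|_1\le U$ and $\mathbf u\cdot\boldsymbol\theta=U\|\boldsymbol\theta\|_\infty$. The expected largest absolute value of $N$ independent standard normal variables is asymptotic to $\sqrt{2\ln2N}$. So, for large $N$, the central limit theorem lets us fix $m$ with

$$\mathbb E\|\boldsymbol\theta\|_\infty\ge(1-\varepsilon/3)X\sqrt{2m\ln2N}.$$

Stretch the sequence with $s=(1-\varepsilon/3)\sqrt{c_\gamma K/m}$ and $n=\lfloor\sqrt s\rfloor$, and let $K\to\infty$. There are finitely many outcomes, so Lemma 6 holds uniformly over them. Its first part gives $L(\mathbf u)\le K$ for every outcome once $K$ is large. Since $\mathbb E[\rho_jv_j]=0$, its second part shows that the expected regret is at least

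$$s\big(2U\,\mathbb E\|\boldsymbol\theta\|_\infty-o(1)\big)\ge\big((1-\varepsilon/3)^2-o(1)\big)\,2UX\sqrt{2c_\gamma K\ln2N}.$$

Some outcome has at least the expected regret. ■

## 6 Algorithm for the drifting model

Lemma 2 does not require the comparator to stay fixed. Following Herbster and Warmuth [8] and Zinkevich [20], consider a sequence $\mathbf u_1,\ldots,\mathbf u_\ell$, with loss $L(\mathbf u_{1:\ell})=\sum_t(y_t-\mathbf u_t\cdot\mathbf x_t)^2$. All norms in this section are Euclidean, and $U,X>0$. Call the sequence *admissible* if

$$\|\mathbf u_t\|\le U,\qquad\sum_{t<\ell}\|\mathbf u_{t+1}-\mathbf u_t\|\le P,\qquad L(\mathbf u_{1:\ell})\le K .$$

**Theorem 9:** *Suppose $\|\mathbf x_t\|\le X$, and let $D:=X\sqrt{c_\gamma(U^2+2UP)}$. Some algorithm has regret at most $2D\sqrt K+D^2$ against every admissible sequence. As $K\to\infty$, every algorithm can be forced to have regret at least $(2/\sqrt5-o(1))D\sqrt K$ against some admissible sequence.*

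**Proof** Let $B$ start at $\mathbf w_1=\mathbf 0$, and let $\mathbf w_{j+1}$ be the projection of $\mathbf w_j+\mathbf g_j/\tau$ onto the ball of radius $U$. Define $\kappa$ and $\tau$ from $D$ as in Theorem 4, and write $\mathbf u_j'=\mathbf u_{t_j}$. Projection does not increase distances, so

$$2\mathbf g_j\cdot(\mathbf u_j'-\mathbf w_j)\le\tau\big(\|\mathbf u_j'-\mathbf w_j\|^2-\|\mathbf u_j'-\mathbf w_{j+1}\|^2\big)+X^2\rho_j^2/\tau .$$

For $m\ge1$, the differences in parentheses sum to

$$2\mathbf u_m'\cdot\mathbf w_{m+1}-\|\mathbf w_{m+1}\|^2+2\sum_{j=2}^m(\mathbf u_{j-1}'-\mathbf u_j')\cdot\mathbf w_j\le U^2+2UP,$$

because passing to a subsequence cannot lengthen a path. Apply Lemma 2 with $b_t=\mathbf u_t\cdot\mathbf x_t-\hat y_t$, and then Cauchy-Schwarz as in (11). This gives (13) with $D$ in place of $D_{\mathbf u}$. The rest of the proof of Theorem 4 is unchanged.

For the lower bound, let $m=1+\lfloor P/(2U)\rfloor$, and use a single instance $\mathbf x$ of norm $X$. Given $\varepsilon\in(0,1)$, stretch with $s=(1-\varepsilon)\sqrt{c_\gamma K/m}$ and $n=\lfloor\sqrt s\rfloor$. Choose signs $\rho_j$ successively so that $\rho_jv_j\le0$, and let $\mathbf u_t=\rho_jU\mathbf x/X$ in block $j$.

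Lemma 6 holds uniformly over the $2^m$ sign patterns. So for large $K$ this sequence is admissible, and the regret is at least $(2-o(1))(1-\varepsilon)UX\sqrt{c_\gamma Km}$. The claim follows since $U^2+2UP\le5U^2m$ and $\varepsilon$ is arbitrary. ■

## 7 Discussion

Theorem 7 shows that, for scalable bounds, the worst-case theory of temporal-difference learning is that of on-line regression after a change of variable. This bears on several questions raised in [15].

* *Which rule should be used?* One can take the regression algorithm that suits the class and apply the reduction. No algorithm designed directly for $\gamma>0$ achieves a scalable bound that cannot be reached in this way.
* *What must be known in advance?* For Euclidean linear predictors, ignorance of $K$ doubles the leading regret term of Theorem 4, and this doubling is unavoidable. Ignorance of $X$ then costs nothing more. Ignorance of $U$ as well rules out regret of order $\sqrt{L(\mathbf u)}$.
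* *How does performance depend on $\gamma$?* Regret of order $\sqrt L$ is multiplied by exactly $\sqrt{c_\gamma}$, whatever the class.

**Open problems.** Our converse concerns scalable bounds, and hence large losses. We do not claim that Theorem 3 is optimal for each individual regret function, or that the last terms of (4) and (5) are optimal. Also, the efficient form of Theorem 5 is randomized, and computing its mean version directly takes exponential time. We do not know whether an efficient deterministic algorithm attains the constant 4. Finally, Lemma 2 treats the targets as fixed before the coins are tossed, so it does not cover a learner whose actions influence the reinforcements.

## Appendix

We give a deterministic rule that attains the bound of Theorem 4 by solving one scalar equation per trial. Keep $\kappa$ from that theorem, but now put $\tau=c_\gamma X^2/\kappa$ and $\Phi=\Phi_\tau$. We use a standard consequence of strong convexity [11, Proposition 2]: $\Phi$ is differentiable, its gradient lies in $W$, and $\|\nabla\Phi(\boldsymbol\theta)-\nabla\Phi(\boldsymbol\theta')\|\le\|\boldsymbol\theta-\boldsymbol\theta'\|_*/\tau$.

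At trial $t$, each candidate value $y$ of $y_t$ determines all the errors so far:

$$e_k(y):=\sum_{i=k}^{t-1}\gamma^{i-k}r_i+\gamma^{t-k}y-\hat y_k,\qquad k\le t.$$

Define

$$G_t(y):=\Phi\Big(\sum_{k\le t}e_k(y)\mathbf x_k\Big)-\sum_{k\le t}e_k(y)\hat y_k-\frac\kappa2\sum_{k\le t}e_k(y)^2 .$$

With $\mathbf X_t=\sum_{k\le t}\gamma^{t-k}\mathbf x_k$, its derivative is

$$G_t'(y)=\nabla\Phi\Big(\sum_{k\le t}e_k(y)\mathbf x_k\Big)\cdot\mathbf X_t-\sum_{k\le t}\gamma^{t-k}\hat y_k-\kappa\sum_{k\le t}\gamma^{t-k}e_k(y).$$

The first term is Lipschitz in $y$ with constant $\|\mathbf X_t\|_*^2/\tau\le X^2(1-\gamma^t)^2/(\tau(1-\gamma)^2)$. The last term has slope $-X^2(1-\gamma^{2t})/(\tau(1-\gamma)^2)$. Since $(1-\gamma^t)^2\le1-\gamma^{2t}$, the function $G_t$ is concave, whatever the value of $\hat y_t$.

The rule chooses $\hat y_t$ so that $G_t'(\hat y_t)=0$. To see that this is possible, substitute $y=\hat y_t$, so that $e_t(y)=0$. The first term of the derivative is then bounded and continuous in $\hat y_t$. The remaining terms are affine in $\hat y_t$, with total slope at most $-1$. So a root exists.

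By concavity, for $t>1$,

$$\max_yG_t(y)=G_t(\hat y_t)=G_{t-1}(r_{t-1}+\gamma\hat y_t),$$

while $\max_yG_1(y)=\Phi(\mathbf 0)=0$. By induction, $G_\ell(y_\ell)\le0$. Since $\Phi(\boldsymbol\theta)\ge\mathbf u\cdot\boldsymbol\theta-\tau\psi(\mathbf u)$, it follows that

$$2\sum_{t\le\ell}(y_t-\hat y_t)(\mathbf u\cdot\mathbf x_t-\hat y_t)\le\kappa L(A)+D_{\mathbf u}^2/\kappa .$$

Cauchy-Schwarz turns this into (13) with $L(A)$ in place of $\bar L$, and the bound of Theorem 4 follows as before. Every sum appearing in $G_t'$ is affine in $y$, with coefficients that can be updated in $O(N)$ operations per trial.
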